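\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\dualp}[1]{\left\langle #1 \right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[1]{\operatorname{Pr}\left[ #1 \right]}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\ptheta}{{\bar{\theta}}}
\newcommand{\pptheta}{{\tilde{\theta}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Approximation Bounds for Gradient Descent Trained Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Welper has given direct approximation bounds for shallow and deep neural networks trained by gradient descent on a continuous $L_2$ loss. This paper contains a short, self-contained proof. We observe that training reaches the final approximation error before the asserted exponential factor has dropped to $1/e$, so that it suffices to sum one energy inequality. The required estimates for the neural tangent kernel need neither chaining nor a matrix Bernstein inequality. We recover the original rates and probabilities. The original statements need two corrections, to the range of learning rates and to the dependence of a constant on the target, as we show by counterexamples.
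\end{abstract}

\smallskip
\noindent \textbf{Keywords:} neural network approximation, gradient descent, neural tangent kernel, stopping time

\smallskip
\noindent \textbf{AMS subject classifications:} 41A46, 65K10, 68T07

\section{Introduction}

A network may be able to represent a function accurately even if no training method finds the necessary weights. \emph{Approximation} theory addresses representation only. Its bounds
\begin{equation} \label{eq:approx}
  \inf_\theta \|f_\theta - f\|_{L_2} \lesssim m^{-r} \|f\|_{H^s}
\end{equation}
for networks $f_\theta$ of size $m$ are surveyed in \cite{Pinkus,DHP}. \emph{Optimization} theory based on the neural tangent kernel (NTK) \cite{JGH,DZPS,DLLWZ,COB} addresses training, but usually needs a positive lower bound for the kernel's eigenvalues. For the continuous $L_2$ loss there is no such bound.

The papers \cite{GW,Wflow} replace it by smoothness of the target and obtain bounds of type \eqref{eq:approx} along gradient flow. Welper \cite{W} carries these over to gradient descent, and \cite{WK} adds estimation errors. The argument in \cite{W} solves a coupled pair of nonlinear difference inequalities and imports eight lemmas from \cite{GW,Wflow}. These rest on a matrix Bernstein inequality for shallow networks, and on chaining in mixed H\"older norms for deep ones.

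We prove both main theorems of \cite{W}, and the abstract theorem behind them, from textbook facts alone. There are three simplifications.
\begin{enumerate}
  \item \emph{No decay estimate is needed.} The theorems assert decay like $Ce^{-\gamma h^\alpha n}$ until the error reaches a threshold, where $\gamma$ is the learning rate and $h^\alpha$ the size of the kernel perturbation. We show that the threshold is reached while $\gamma h^\alpha n < 1$. Up to this time, the perturbation costs only a constant factor.
  \item \emph{The shallow kernel is an empirical distribution function.} By monotonicity, one scalar inequality controls both its sampling error and its change during training.
  \item \emph{The deep kernel can be estimated at fixed inputs.} There, it and its gradient are determined by $3 \times 3$ Gram matrices. Jensen's inequality integrates the pointwise tail bounds to a bound in $H^1$.
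\end{enumerate}

We cannot prove the theorems exactly as printed in \cite{W}, because in that form they are false. They admit learning rates above the stability limit $2/\|H\|$ of the NTK operator $H$, and their error threshold omits a factor that depends on the size of the target. Section \ref{sec:comparison} states the two corrections precisely.

Several ingredients are known. Energy estimates in a smoothness norm, combined with interpolation, come from \cite{GW,Wflow,W}, and the induction that keeps the weights near their initial values from \cite{DZPS}. Networks are compared with their linearization over a finite time in \cite{COB,BM,Zhou}. Bounding a stopping index by summing residuals is classical for the Landweber iteration \cite{HNS}, which is studied in Hilbert scales in \cite{Neubauer}. Layerwise concentration of Gram matrices appears in \cite{DFS,DLLWZ,Arora}, infinite width limits of input derivatives in \cite{Hanin}, and concentration of smooth deep NTKs in the maximum norm in \cite{Zhou}. Growth of the loss beyond the stability limit is the start of the catapult effect of \cite{Lewkowycz}.

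\paragraph{Overview}

The two theorems are stated in Section \ref{sec:main}. Section \ref{sec:gd} proves the abstract convergence result, whose assumptions are checked in Sections \ref{sec:shallow} and \ref{sec:deep}. The counterexamples in Section \ref{sec:counter} are not used in these proofs.

\paragraph{Notations}

We write $a \lesssim b$ for $a \le cb$ with a generic constant $c$, and $a \sim b$ if also $b \lesssim a$. A number $0 < \delta \le 1$ is fixed throughout. Constants may depend on $\delta$, smoothness, depth, dimension, activation, ratios of the widths and the coercivity constant. Except for the parameter $c_h$, they never depend on the width $m$, the target, the learning rate or the step, and none depends on $c_h$. Vectors and $3 \times 3$ matrices carry the Euclidean norm $|\cdot|$. Weight matrices and operators on $L_2$ carry the operator norm $\|\cdot\|$.

\section{Main Results}
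\label{sec:main}

Starting from random weights $\theta^0$, we run gradient descent
\begin{align} \label{eq:gd}
  \theta^{n+1} & = \theta^n - \gamma \nabla \loss(\theta^n), &
  \loss(\theta) & := \tfrac{1}{2} \|f_\theta - f\|_0^2,
\end{align}
where $\|\cdot\|_0$ is the norm of $L_2(D)$. The residual is $\kappa^n := f_{\theta^n} - f$. We assume $\kappa^0 \ne 0$, since otherwise all residuals vanish.

\subsection{Shallow Networks in \texorpdfstring{$1d$}{1d}}

On $D = [-1,1]$, consider
\begin{align} \label{eq:shallow}
  f_\theta(x) & = \frac{1}{\sqrt{m}} \sum_{r=1}^m a_r \sigma(x - \theta_r), &
  \sigma(t) & = \max\{t,0\},
\end{align}
with fixed independent random signs $a_r$. The biases $\theta \in \real^m$ are trained, and initially independent and uniform on $D$. Smoothness is measured in the spaces $\hs^s$ with norms
\begin{align*}
  \|v\|_s^2 & := \sum_{k=0}^\infty \omega_k^{2s} \dualp{\phi_k, v}^2, &
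  \phi_k(x) & := \sin(\omega_k(x+1)), &
  \omega_k & := \frac{\pi}{4} + \frac{\pi}{2} k.
\end{align*}
The $\phi_k$ are the orthonormal eigenbasis of $-u''$ with $u(-1) = u'(1) = 0$. Up to sign, the basis printed in \cite{W} is $\phi_k(-x)$. The difference is immaterial, because for $0 \le s < 1/2$ both give norms equivalent to that of $H^s(D)$, see \cite[Chapter 1]{LM}.

\begin{theorem} \label{th:shallow}
  Let $0 < s < 1/2$, $c_h > 0$ and
  \begin{align*}
    h & := c_h m^{-\frac{1}{2} \frac{1}{2-s}}, &
    \eta^2 & := h^{(1-s)s} \|\kappa^0\|_s^2.
  \end{align*}
  There are constants $c_0, c_a, C > 0$ such that, with probability at least $1 - 2e^{-2mh^2}$, the following holds for the network \eqref{eq:shallow} and all $\gamma$ and $f \in \hs^s$ with
  \begin{align*}
    0 < \gamma & \le (2-\delta) \pi^2/8, &
    \min\{\|\kappa^0\|_0, \eta\} & \le c_0 c_h^{2-s}.
  \end{align*}
  If $\|\kappa^k\|_0^2 \ge c_a \eta^2$ for all $k < n$, then $\gamma h^{1-s} n < 1$ and
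  \begin{align*}
    \|\kappa^n\|_0^2 & \le C e^{-\gamma h^{1-s} n} \|\kappa^0\|_0^2, &
    \|\kappa^n\|_s^2 & \le C \|\kappa^0\|_s^2.
  \end{align*}
\end{theorem}

Section \ref{sec:shallow} contains the proof. In particular, some iterate satisfies the direct approximation bound
\begin{equation*}
  \|f_{\theta^n} - f\|_0^2 \le c_a c_h^{(1-s)s} \, m^{-\frac{1}{2} \frac{1-s}{2-s} s} \|\kappa^0\|_s^2.
\end{equation*}

\subsection{Deep Networks in Multiple Dimensions}

\paragraph{Network}

On the sphere $D = \Sd$, let $f_\theta := f^{L+1}$ with
\begin{align} \label{eq:deep}
  f^1(x) & = W^0 V x, &
  f^{\ell+1}(x) & = W^\ell m_\ell^{-1/2} \sigma(f^\ell(x)), &
  \ell & = 1, \dots, L.
\end{align}
Here $V \in \real^{m_0 \times d}$ has orthonormal columns. The entries of $W^\ell \in \real^{m_{\ell+1} \times m_\ell}$ are independent, standard normal for $\ell < L$ and random signs for $\ell = L$. The widths satisfy $m_{L+1} = 1$ and $m_0 \sim \dots \sim m_L \sim m := m_{L-1}$. Training acts on $\theta := W^{L-1}$.

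\paragraph{Activation Functions}

We assume that $\dot\sigma$ and $\ddot\sigma$ are bounded, and that $\sigma^{(3)}$ and $\sigma^{(4)}$ are bounded by a polynomial.

\paragraph{Smoothness}

Let $P_k$ be the projection onto the spherical harmonics of degree $k$. The Sobolev spaces $\hs^s = H^s(\Sd)$ have norms $\|v\|_s^2 = \sum_k w_k^{2s} \|P_k v\|_0^2$, for any fixed weights $1 \le w_k \sim 1+k$. In particular, $\|v\|_1 \sim \|v\|_0 + \|\nabla v\|_0$ with the tangential gradient $\nabla$.

\paragraph{Neural Tangent Kernel}

The NTK and its integral operator are
\begin{align} \label{eq:ntk}
  \Gamma(x,y) & := \lim_{m \to \infty} \sum_{i,j} \partial_{\theta_{ij}} f_{\theta^0}(x) \, \partial_{\theta_{ij}} f_{\theta^0}(y), &
  Hv & := \int_D \Gamma(\cdot, y) v(y) \, dy.
\end{align}
The limit exists in probability by Lemma \ref{lemma:concentration}. As in \cite{W}, coercivity is a hypothesis: for some $\beta > 0$,
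\begin{align} \label{eq:coercive}
  \|v\|_{S-\beta}^2 & \lesssim \dualp{v, Hv}_S, &
  v & \in \hs^S, &
  S & \in \{0,s\}.
\end{align}

\paragraph{Result}

\begin{theorem} \label{th:deep}
  Let $0 < s < 1$ and assume \eqref{eq:coercive} with $\beta \ge s$. Let $0 \le \alpha \le 1-s$, $c_h > 0$ and
  \begin{align} \label{eq:parameters}
    h & := c_h m^{-\frac{1}{2} \frac{1}{1+\alpha}}, &
    \tau & := h^{2\alpha} m, &
    \eta^2 & := h^{\alpha s/\beta} \|\kappa^0\|_s^2.
  \end{align}
  There are constants $c, c_0, c_a, C > 0$ such that, with probability at least $1 - cL(e^{-m} + e^{-\tau})$, the following holds for the network \eqref{eq:deep}, all $0 < \gamma \le (2-\delta)/\|H\|$ and all $f \in \hs^s$ with
  \begin{equation} \label{eq:size}
    \min\{\|\kappa^0\|_0, \eta\} \le c_0 c_h^{1+\alpha}.
  \end{equation}
  If
  \begin{equation} \label{eq:not-finished}
    \|\kappa^k\|_0^2 \ge c_a \eta^2 \quad \text{for all } k < n,
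  \end{equation}
  then
  \begin{align} \label{eq:conclusion}
    \gamma h^\alpha n & < 1, &
    \|\kappa^n\|_0^2 & \le C e^{-\gamma h^\alpha n} \|\kappa^0\|_0^2, &
    \|\kappa^n\|_s^2 & \le C \|\kappa^0\|_s^2.
  \end{align}
\end{theorem}

Section \ref{sec:deep} contains the proof. Theorem \ref{th:shallow} has the same form, with $\alpha = 1-s$, $\beta = 1$ and $\|H\| = 8/\pi^2$.

\subsection{Comparison with the Original Statements}
\label{sec:comparison}

The results above are \cite[Theorems 2.1 and 2.2]{W} with two corrections.

\paragraph{Learning Rate}

The original condition is $\gamma \lesssim h \sqrt{m}$, whose right hand side tends to infinity if $\alpha > 0$. Proposition \ref{prop:rate} shows that the conclusion fails for every fixed $\gamma > 2/\|H\|$, so our range is sharp up to the arbitrary margin $\delta$. The discrepancy arises in the proof of \cite[Lemma 3.2]{W}. After the mean value theorem, the residual is evaluated at $\theta^n$ instead of the intermediate point, which loses a term of size $\gamma^2 \|H\kappa^n\|_S^2$.

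\paragraph{The Constant $c_h$}

Condition \eqref{eq:size} holds for every width and target if $c_h^{1+\alpha} \ge \|\kappa^0\|_0/c_0$, which is the choice made in \cite{W}. Our good events grow with $c_h$, so $c_h$ may be increased after the initialization is drawn. The threshold is
\begin{equation*}
  c_a \eta^2 = c_a c_h^{\alpha s/\beta} \, m^{-\frac{1}{2} \frac{\alpha}{1+\alpha} \frac{s}{\beta}} \|\kappa^0\|_s^2.
\end{equation*}
The factor $c_h^{\alpha s/\beta}$ also arises in the proof of \cite[Theorem 3.1]{W}, but is dropped there. With $c_h = 1$, we obtain exactly the printed threshold, with $c_a$ independent of the target, as soon as $m$ is so large that $\eta \le c_0$. Proposition \ref{prop:size} shows that the printed threshold cannot hold for all targets and widths.

\medskip

In the remaining respects the statements are slightly stronger. They bound the number of steps, and the shallow failure probability is smaller. The deep theorem needs no bounds on the forward Gaussian process and relaxes the conditions $s < 1/2$, $2s \le \beta$ and $\alpha < 1-s$. For a given coercivity constant, its constants are uniform in $s$. The shallow constants deteriorate as $s \to 1/2$, as does the norm of a step function that enters \cite[Lemma 4.2]{W}.

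\section{Gradient Descent Convergence}
\label{sec:gd}

Let $0 < s \le \beta$ and let $\hs^t$ be any scale of Hilbert spaces with
\begin{align} \label{eq:interpolation}
  \|v\|_0 & \lesssim \|v\|_s, &
  \|v\|_0 & \lesssim \|v\|_{s-\beta}^{s/\beta} \|v\|_s^{1-s/\beta}.
\end{align}
For the two scales above, the second bound is H\"older's inequality. Let $\theta \mapsto f_\theta \in \hs^0$ be differentiable and define
\begin{equation*}
  H_{\ptheta, \pptheta} \, v := \sum_r \dualp{\partial_r f_\pptheta, v}_0 \partial_r f_\ptheta.
\end{equation*}

\begin{theorem} \label{th:abstract}
  Let $\theta^n$ be given by \eqref{eq:gd} with $\kappa^0 \in \hs^s$. Let $\alpha \ge 0$, define $h$ and $\eta$ by \eqref{eq:parameters}, and let $B := \{\theta : \|\theta - \theta^0\|_* \le h\}$ for some norm $\|\cdot\|_*$. If $h \le 1$, assume the following for $S \in \{0,s\}$ and $v \in \hs^S$.
  \begin{enumerate}
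    \item \label{a:coercive} The operator $H$ satisfies \eqref{eq:coercive}.
    \item \label{a:weights} If $\theta^0, \dots, \theta^{n-1} \in B$, then
    \begin{equation*}
      \|\theta^n - \theta^0\|_* \lesssim \frac{\gamma}{\sqrt{m}} \sum_{k<n} \|\kappa^k\|_0.
    \end{equation*}
    \item \label{a:rate} The learning rate satisfies $0 < \gamma \lesssim 1$ and
    \begin{equation*}
      \gamma \|Hv\|_S^2 \le (2-\delta) \dualp{v, Hv}_S + h^\alpha \|v\|_S^2.
    \end{equation*}
    \item \label{a:kernel} For all $\ptheta, \pptheta \in B$, we have $\|(H_{\ptheta, \pptheta} - H) v\|_S \lesssim h^\alpha \|v\|_0$.
  \end{enumerate}
  Then there are constants $c_0, c_a, C > 0$ for which \eqref{eq:size} and \eqref{eq:not-finished} imply \eqref{eq:conclusion}.
\end{theorem}

This is \cite[Theorem 3.1]{W} with the same two corrections. Assumption \ref{a:weights} is stated in the form in which it is verified there, and Assumption \ref{a:kernel} follows from the fourth and fifth assumptions there by the triangle inequality. Assumption \ref{a:rate} holds for any bounded coercive $H$ if $\gamma$ is small. If $H$ is diagonal in a basis that is orthogonal in both $\hs^0$ and $\hs^s$, it holds for $\gamma \le (2-\delta)/\|H\|$, because then $\gamma \lambda^2 \le (2-\delta) \lambda$ for every eigenvalue $\lambda$.

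The proof shows that the \emph{average} error over the first $1/(\gamma h^\alpha)$ steps is $O(\eta)$. This one bound keeps the weights in $B$ and produces an iterate below the threshold. We abbreviate $\epsilon := \gamma h^\alpha$.

\subsection{Energy Inequality}

\begin{lemma} \label{lemma:energy}
  Under the assumptions of Theorem \ref{th:abstract}, let $h \le 1$ and $S \in \{0,s\}$. If $\theta^k, \theta^{k+1} \in B$, then
  \begin{equation} \label{eq:energy}
    \|\kappa^{k+1}\|_S^2 + \delta \gamma \dualp{\kappa^k, H \kappa^k}_S \le (1 + c\epsilon) \|\kappa^k\|_S^2.
  \end{equation}
  Without its first term, the inequality holds regardless of the weights.
\end{lemma}

\begin{proof}
Expanding the square and using Assumption \ref{a:rate} gives
\begin{equation} \label{eq:linear}
  \|(I - \gamma H) \kappa^k\|_S^2 + \delta \gamma \dualp{\kappa^k, H \kappa^k}_S \le (1+\epsilon) \|\kappa^k\|_S^2,
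\end{equation}
which implies the last claim. Let $\theta(t) := \theta^k - t \gamma \nabla \loss(\theta^k) \in B$ for $0 \le t \le 1$. The function $t \mapsto f_{\theta(t)} + t \gamma H \kappa^k$ has derivative $\gamma (H - H_{\theta(t), \theta^k}) \kappa^k$. By Assumption \ref{a:kernel}, this lies in the $\hs^S$ ball of radius $c \epsilon \|\kappa^k\|_0$, which is convex and closed in $\hs^0$. Hence, by the mean value theorem,
\begin{equation} \label{eq:step}
  \|\kappa^{k+1} - (I - \gamma H) \kappa^k\|_S \lesssim \epsilon \|\kappa^k\|_0 \lesssim \epsilon \|\kappa^k\|_S.
\end{equation}
Since $\epsilon \lesssim 1$ and $\|(I - \gamma H)\kappa^k\|_S \lesssim \|\kappa^k\|_S$, replacing $(I - \gamma H) \kappa^k$ by $\kappa^{k+1}$ changes the left hand side of \eqref{eq:linear} by $O(\epsilon \|\kappa^k\|_S^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:abstract}}

\begin{proof}
If $h > 1$ or $\|\kappa^0\|_0 \le \eta$, then $\|\kappa^0\|_0 \lesssim \eta$. For large $c_a$, condition \eqref{eq:not-finished} then leaves only $n = 0$, which is trivial. By \eqref{eq:size}, we may therefore assume $h \le 1$ and
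\begin{equation*}
  \eta \le c_0 c_h^{1+\alpha} = c_0 h^{1+\alpha} \sqrt{m}.
\end{equation*}
Let $N := \lceil 1/\epsilon \rceil$, so that $1 \le N \epsilon \lesssim 1$.

Suppose that $\theta^0, \dots, \theta^{n-1} \in B$ for some $1 \le n \le N$. Iterating \eqref{eq:energy} gives
\begin{align} \label{eq:bounded}
  \|\kappa^k\|_S^2 & \le e^{c \epsilon N} \|\kappa^0\|_S^2 \lesssim \|\kappa^0\|_S^2, &
  k & < n, &
  S & \in \{0,s\}.
\end{align}
Next, sum \eqref{eq:energy} with $S = s$ over $k < n$, omitting the first term for $k = n-1$. The sum telescopes, and coercivity yields
\begin{equation*}
  \gamma \sum_{k<n} \|\kappa^k\|_{s-\beta}^2
  \lesssim \|\kappa^0\|_s^2 + \epsilon \sum_{k<n} \|\kappa^k\|_s^2
  \lesssim \|\kappa^0\|_s^2.
\end{equation*}
By \eqref{eq:interpolation}, \eqref{eq:bounded}, concavity of $t^{s/(2\beta)}$ and $1/N \le \gamma h^\alpha$, it follows that
\begin{equation} \label{eq:average}
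  \frac{1}{N} \sum_{k<n} \|\kappa^k\|_0
  \le c \|\kappa^0\|_s^{1 - \frac{s}{\beta}} \left( \frac{1}{N} \sum_{k<n} \|\kappa^k\|_{s-\beta}^2 \right)^{\frac{s}{2\beta}}
  \le c_1 \eta,
\end{equation}
with $c_1$ independent of $n$ and $c_0$. Assumption \ref{a:weights} now gives
\begin{equation*}
  \|\theta^n - \theta^0\|_*
  \lesssim \frac{\gamma N \eta}{\sqrt{m}}
  \lesssim \frac{\eta}{h^\alpha \sqrt{m}}
  \le c_0 h,
\end{equation*}
so that $\theta^n \in B$ if $c_0$ is small. By induction, \eqref{eq:bounded} and \eqref{eq:average} hold for $n = N$.

In particular, $\|\kappa^k\|_0 \le c_1 \eta$ for some $k < N$. If $c_a > c_1^2$, every $n$ that satisfies \eqref{eq:not-finished} therefore obeys $n \le N-1 < 1/\epsilon$. For such $n$ we have $e^{-\epsilon n} \ge 1/e$, and \eqref{eq:conclusion} follows from \eqref{eq:bounded}.
\end{proof}

\section{Proof of Main Results: Shallow \texorpdfstring{$1d$}{1d}}
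\label{sec:shallow}

\subsection{Setup}

The map $\theta \mapsto f_\theta \in L_2(D)$ is differentiable with $\partial_r f_\theta(x) = -m^{-1/2} a_r \one_{\theta_r < x}$. Hence $H_{\ptheta, \pptheta}$ has the integral kernel
\begin{equation*}
  K(x,y) = \frac{1}{m} \# \{r : \ptheta_r < x, \ \pptheta_r < y\}.
\end{equation*}
Let $F$ be the distribution function of the uniform law on $D$, and let $H$ be the operator with kernel $\Gamma(x,y) := F(\min\{x,y\})$. Then $u = Hv$ satisfies $u(-1) = 0$ and $u'(x) = \frac{1}{2} \int_x^1 v$. Consequently,
\begin{align} \label{eq:eigen}
  H \phi_k & = \frac{\phi_k}{2 \omega_k^2}, &
  \dualp{v, Hv}_S & = \frac{1}{2} \|v\|_{S-1}^2, &
  \|H\| & = \frac{8}{\pi^2}.
\end{align}

\subsection{Perturbations and Concentration}

We first convert uniform bounds into smoothness bounds.

\begin{lemma} \label{lemma:variation}
  Let $g \colon D \to \real$ satisfy $|g| \lesssim h \le 1$ and have total variation $O(1)$. Then $\|g\|_S \lesssim h^{1-S}$ for $0 \le S < 1/2$.
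\end{lemma}

\begin{proof}
The case $S = 0$ is clear. Extend $g$ by zero to $[-4,4]$ and then periodically. Its variation over one period is still $O(1)$. The functions $e^{i \omega_k x}$ are $8$-periodic and orthogonal, and $\hat g_k := \int_{-4}^4 g(x) e^{-i \omega_k x} \, dx$ satisfies $|\dualp{\phi_k, g}| \le |\hat g_k|$. For $t > 0$, the difference $g(\cdot + t) - g$ is $O(h)$ uniformly and $O(t)$ in $L_1(-4,4)$. Thus, by Bessel's inequality,
\begin{equation*}
  \sum_k |e^{i \omega_k t} - 1|^2 |\hat g_k|^2
  \le 8 \int_{-4}^4 |g(x+t) - g(x)|^2 \, dx
  \lesssim h \min\{h,t\}.
\end{equation*}
Integrate against $t^{-1-2S} \, dt$ over $(0,\infty)$. By scaling, the left hand side becomes a positive multiple of $\sum_k \omega_k^{2S} |\hat g_k|^2$, and the right hand side a finite multiple of $h^{2-2S}$.
\end{proof}

\begin{lemma} \label{lemma:shallow-kernel}
  Let $0 < h \le 1$. With probability at least $1 - 2e^{-2mh^2}$, all $\ptheta, \pptheta$ within distance $h$ of $\theta^0$ in the maximum norm satisfy
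  \begin{align*}
    \|(H_{\ptheta, \pptheta} - H) v\|_S & \lesssim h^{1-S} \|v\|_0, &
    0 & \le S < 1/2.
  \end{align*}
\end{lemma}

\begin{proof}
Let $F_m(t) := \frac{1}{m} \#\{r : \theta_r^0 < t\}$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that $\sup_t |F_m(t) - F(t)| \le h$ with the given probability. Since no bias has moved by more than $h$, we have
\begin{equation*}
  F_m(\min\{x,y\} - h) \le K(x,y) \le F_m(\min\{x,y\} + h),
\end{equation*}
and hence $|K - \Gamma| \le 3h/2$. For fixed $y$, both kernels are monotone in $x$ with values in $[0,1]$, so their difference has variation at most $2$. Lemma \ref{lemma:variation} gives $\|K(\cdot,y) - \Gamma(\cdot,y)\|_S \lesssim h^{1-S}$, and integration against $|v(y)|$ concludes the proof.
\end{proof}

\subsection{Proof of Main Result}

\begin{proof}[Proof of Theorem \ref{th:shallow}]
We apply Theorem \ref{th:abstract} with $\alpha = 1-s$, $\beta = 1$ and $\|\cdot\|_* = \|\cdot\|_\infty$. Assumptions \ref{a:coercive} and \ref{a:rate} follow from \eqref{eq:eigen}. Assumption \ref{a:weights} follows by summing $|\partial_r \loss(\theta^k)| \le \sqrt{2/m} \, \|\kappa^k\|_0$. Assumption \ref{a:kernel} is Lemma \ref{lemma:shallow-kernel}.
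\end{proof}

\section{Proof of Main Results: Deep \texorpdfstring{$nd$}{nd}}
\label{sec:deep}

\subsection{Setup}

Set $\sigma_\ell := \sigma$ for $\ell < L$ and $\sigma_L := \dot\sigma$. Each $\sigma_\ell$ has a bounded first derivative and polynomially bounded second and third derivatives. Define the features
\begin{align*}
  u^0(x) & := Vx, &
  u^\ell(x) & := m_\ell^{-1/2} \sigma_\ell\big(W^{\ell-1} u^{\ell-1}(x)\big), &
  \ell & = 1, \dots, L.
\end{align*}
Only $u^L = u^L_\theta$ depends on $\theta$. Their derivatives in a tangent direction $\xi$ at $x$ satisfy
\begin{equation} \label{eq:derivative}
  \partial_\xi u^\ell = m_\ell^{-1/2} \dot\sigma_\ell\big(W^{\ell-1} u^{\ell-1}\big) \odot W^{\ell-1} \partial_\xi u^{\ell-1},
\end{equation}
where $\odot$ is the entrywise product. By the chain rule,
\begin{equation} \label{eq:gradient}
  \nabla_\theta f_\theta(x) = \operatorname{diag}(W^L) \, u_\theta^L(x) \, u^{L-1}(x)^T.
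\end{equation}
Since $W^L$ consists of signs, $H_{\ptheta, \pptheta}$ has the kernel
\begin{equation} \label{eq:kernel}
  \dualp{u_\ptheta^L(x), u_\pptheta^L(y)} \dualp{u^{L-1}(x), u^{L-1}(y)}.
\end{equation}

A standard normal $p \times q$ matrix has norm $O(\sqrt{p} + \sqrt{q} + t)$ with probability at least $1 - 2e^{-t^2}$ \cite[Theorem 4.4.5]{Vershynin}. Thus, for a suitable $c$, the event
\begin{equation*}
  \Omega := \big\{ \|W^\ell\| \le c \sqrt{m} \text{ at initialization, for all } \ell < L \big\}
\end{equation*}
has probability at least $1 - 2Le^{-m}$. We define $B$ with the norm $\|\theta\|_* := m^{-1/2} \|\theta\|$.

\subsection{Perturbations}

\begin{lemma} \label{lemma:perturbation}
  Let $h \le 1$. On $\Omega$, for all weights in $B$, all $x \in D$, $|\xi| \le 1$ and $\ell \le L$, we have
  \begin{equation} \label{eq:features}
    |u^\ell(x)| + |\partial_\xi u^\ell(x)| \lesssim 1.
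  \end{equation}
  Moreover, for $\ptheta, \pptheta \in B$ and $0 \le S \le 1$,
  \begin{equation*}
    \|(H_{\ptheta, \pptheta} - H_{\theta^0, \theta^0}) v\|_S \lesssim h^{1-S} \|v\|_0.
  \end{equation*}
\end{lemma}

\begin{proof}
All weight matrices have norm $O(\sqrt{m})$ and $\dot\sigma_\ell$ is bounded. Hence $|u^\ell| \lesssim 1 + |u^{\ell-1}|$ and $|\partial_\xi u^\ell| \lesssim |\partial_\xi u^{\ell-1}|$, which proves \eqref{eq:features}. Likewise, $|u_\theta^L - u_{\theta^0}^L| \lesssim \|\theta - \theta^0\|_* |u^{L-1}| \lesssim h$ for $\theta \in B$. By \eqref{eq:kernel}, the kernel of $R := H_{\ptheta, \pptheta} - H_{\theta^0, \theta^0}$ is therefore $O(h)$, and its gradient in $x$ is $O(1)$. H\"older's inequality gives $\|Rv\|_S \le \|Rv\|_0^{1-S} \|Rv\|_1^S \lesssim h^{1-S} \|v\|_0$.
\end{proof}

\subsection{Concentration}

We use two standard facts. The first is Bernstein's inequality \cite[Corollary 2.8.3]{Vershynin}: an average of $p$ independent real variables with sub-exponential norm $O(1)$ deviates from its mean by more than $t$ with probability at most $2e^{-cp \min\{t, t^2\}}$.

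The second is Gaussian interpolation \cite[Lemma 7.2.7]{Vershynin}. For positive semidefinite $A_0, A_1$ and $A_t := (1-t) A_0 + t A_1$, and for $g \in C^2$ with polynomially bounded second derivatives,
\begin{equation} \label{eq:gauss}
  \E_{\mathcal{N}(0,A_1)} g - \E_{\mathcal{N}(0,A_0)} g
  = \frac{1}{2} \sum_{i,j} (A_1 - A_0)_{ij} \int_0^1 \E_{\mathcal{N}(0,A_t)} \partial_i \partial_j g \, dt.
\end{equation}
So $A \mapsto \E_{\mathcal{N}(0,A)} g$ is Lipschitz on bounded sets of covariances, singular ones included. By mollification, this consequence does not require continuity of the second derivatives.

\begin{lemma} \label{lemma:concentration}
  The limit \eqref{eq:ntk} exists and is a continuous function of $x^T y$. For every $\tau > 0$, outside a subset of $\Omega$ of probability at most $ce^{-\tau}$, we have on $\Omega$
  \begin{equation*}
    \|(H_{\theta^0, \theta^0} - H) v\|_1 \lesssim \sqrt{\tau/m} \, \|v\|_0 \quad \text{for all } v \in L_2(D).
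  \end{equation*}
\end{lemma}

\begin{proof}
All weights in this proof are the initial ones.

\emph{Gram matrices.} Fix $x, y \in D$ and a tangent vector $\xi$ at $x$ with $|\xi| \le 1$. Let
\begin{align*}
  U^\ell & := \big[u^\ell(x), \, u^\ell(y), \, \partial_\xi u^\ell(x)\big] \in \real^{m_\ell \times 3}, &
  \hat G^\ell & := (U^\ell)^T U^\ell.
\end{align*}
Conditionally on $U^{\ell-1}$, the rows $z^i$ of $W^{\ell-1} U^{\ell-1}$ are independent with law $\mathcal{N}(0, \hat G^{\ell-1})$. By \eqref{eq:derivative},
\begin{align*}
  \hat G^\ell & = \frac{1}{m_\ell} \sum_{i=1}^{m_\ell} \psi_\ell(z^i) \psi_\ell(z^i)^T, &
  \psi_\ell(z) & := \big(\sigma_\ell(z_1), \, \sigma_\ell(z_2), \, \dot\sigma_\ell(z_1) z_3\big)^T.
\end{align*}
Let $\Phi_\ell(A) := \E_{\mathcal{N}(0,A)} \psi_\ell \psi_\ell^T$ and define $G^0 := \hat G^0$ and $G^\ell := \Phi_\ell(G^{\ell-1})$. These matrices are deterministic, bounded and independent of the widths.

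On $\Omega$, we have $|\hat G^{\ell-1}| \le c$ by \eqref{eq:features}. Conditionally on any $U^{\ell-1}$ with this bound, the entries of the summands have sub-exponential norm $O(1)$, because $|\psi_\ell(z)| \lesssim 1 + |z|$. Bernstein's inequality for the nine entries of $\Delta^\ell := \hat G^\ell - \Phi_\ell(\hat G^{\ell-1})$ gives
\begin{equation} \label{eq:bernstein}
  \pr{\Omega, \ |\Delta^\ell| > t} \le 18 e^{-cmt^2}, \qquad t > 0.
\end{equation}
Here $t^2$ replaces $\min\{t,t^2\}$ since $\Delta^\ell$ is bounded on $\Omega$. By \eqref{eq:gauss}, the maps $\Phi_\ell$ are Lipschitz on bounded sets, so that on $\Omega$
\begin{equation} \label{eq:recursion}
  |\hat G^\ell - G^\ell| \le |\Delta^\ell| + c |\hat G^{\ell-1} - G^{\ell-1}| \lesssim \sum_{j=1}^\ell |\Delta^j|.
\end{equation}

\emph{The kernel at one pair of points.} By \eqref{eq:kernel}, the kernel $\hat\Gamma$ of $H_{\theta^0, \theta^0}$ satisfies
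\begin{align*}
  \hat\Gamma(x,y) & = \hat G^L_{12} \hat G^{L-1}_{12}, &
  \partial_\xi \hat\Gamma(x,y) & = \hat G^L_{32} \hat G^{L-1}_{12} + \hat G^L_{12} \hat G^{L-1}_{32}.
\end{align*}
The choices $\xi = e_j - x_j x$, $j = 1, \dots, d$, give the components of $\nabla_x \hat\Gamma$. Let $\hat J := (\hat\Gamma, \nabla_x \hat\Gamma)$, and define $J$ by the same formulas with $G$ in place of $\hat G$. By \eqref{eq:bernstein} and \eqref{eq:recursion}, there is a constant $a > 0$ such that, for all $x$, $y$ and $t > 0$,
\begin{equation} \label{eq:pointwise}
  \pr{\Omega, \ |\hat J(x,y) - J(x,y)| > t} \lesssim e^{-2amt^2}.
\end{equation}
In particular, the limit \eqref{eq:ntk} exists and equals $G^L_{12} G^{L-1}_{12}$. It is a continuous function of $x^T y$, because the upper left $2 \times 2$ block of $G^\ell$ depends only on that of $G^0$.

\emph{Integration.} Let $\mu$ be the uniform probability measure on $D \times D$. By Jensen's inequality and \eqref{eq:pointwise},
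\begin{equation*}
  \E \left[ \one_\Omega \, e^{am \|\hat J - J\|_{L_2(\mu)}^2} \right]
  \le \int \E \left[ \one_\Omega \, e^{am |\hat J - J|^2} \right] d\mu
  \lesssim 1.
\end{equation*}
Markov's inequality yields
\begin{equation} \label{eq:integrated}
  \pr{\Omega, \ \|\hat J - J\|_{L_2(\mu)}^2 > \frac{\tau}{am}} \lesssim e^{-\tau}.
\end{equation}
Letting $m \to \infty$ shows that $J$ is an $L_2$ limit of pairs $(\hat\Gamma, \nabla_x \hat\Gamma)$. Weak derivatives pass to such limits, so $J = (\Gamma, \nabla_x \Gamma)$. The Cauchy--Schwarz inequality in $y$ now gives $\|(H_{\theta^0, \theta^0} - H) v\|_1 \lesssim \|\hat J - J\|_{L_2(\mu)} \|v\|_0$, and \eqref{eq:integrated} concludes the proof.
\end{proof}

\subsection{Proof of Main Result}

\begin{proof}[Proof of Theorem \ref{th:deep}]
With probability at least $1 - 2Le^{-m} - ce^{-\tau}$, both $\Omega$ and the bound of Lemma \ref{lemma:concentration} hold. On this event, we check the assumptions of Theorem \ref{th:abstract} for $h \le 1$.
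\begin{enumerate}
  \item Coercivity is a hypothesis.
  \item For $\theta^k \in B$, \eqref{eq:gradient} and \eqref{eq:features} give $\|\nabla \loss(\theta^k)\|_* \lesssim m^{-1/2} \|\kappa^k\|_0$. Sum over $k < n$.
  \item Since $\Gamma$ is a function of $x^T y$, the Funk--Hecke formula shows that $H$ is diagonal in spherical harmonics. So $\gamma \le (2-\delta)/\|H\|$ suffices.
  \item For $S \in \{0,s\}$ and $\ptheta, \pptheta \in B$, Lemmas \ref{lemma:perturbation} and \ref{lemma:concentration} give
  \begin{equation*}
    \|(H_{\ptheta, \pptheta} - H) v\|_S
    \lesssim \big( h^{1-S} + \sqrt{\tau/m} \big) \|v\|_0
    \le 2 h^\alpha \|v\|_0. \qedhere
  \end{equation*}
\end{enumerate}
\end{proof}

\section{Counterexamples}
\label{sec:counter}

This section justifies the corrections in Section \ref{sec:comparison}. For $\alpha > 0$ and large $m$, every fixed learning rate satisfies the condition $\gamma \lesssim h\sqrt{m}$ of \cite{W}. For bounded initial residuals, the threshold and the failure probability there tend to zero. The original statements therefore contradict the following result.

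\begin{proposition} \label{prop:rate}
  In the setting of Theorem \ref{th:shallow} or \ref{th:deep}, fix $\gamma > 2/\|H\|$. There are a smooth target $f$ and $M > 0$ with the following property. For every $C$ there is an $n$ such that, with probability at least $1/2 - o(1)$ as $m \to \infty$,
  \begin{align*}
    \|\kappa^0\|_s & \lesssim M, &
    \min_{k \le n} \|\kappa^k\|_0 & \ge M/4, &
    \|\kappa^n\|_0^2 & > C \|\kappa^0\|_0^2.
  \end{align*}
\end{proposition}

\begin{proof}
Averaging $\|f_{\theta^0}\|_s^2$ over the outer signs removes all cross terms and leaves a quantity of size $O(1)$. For shallow networks, this follows from Lemma \ref{lemma:variation} with $h = 1$. For deep networks, it follows on $\Omega$ from \eqref{eq:features}, whose proof also applies with $\sigma_L = \sigma$. Hence there is an $M$ such that $\|f_{\theta^0}\|_0, \|f_{\theta^0}\|_s \le M/2$ with probability at least $1/2 - o(1)$. Let $f := M\phi$, where $H\phi = \|H\| \phi$ and $\|\phi\|_0 = 1$. Then $|\dualp{\kappa^0, \phi}| \ge M/2$ and $\|\kappa^0\|_0 \lesssim \|\kappa^0\|_s \lesssim M$.

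Apply Lemma \ref{lemma:shallow-kernel}, or Lemmas \ref{lemma:perturbation} and \ref{lemma:concentration}, with $h = m^{-1/4}$ and $\tau = \sqrt{m}$. With probability $1 - o(1)$, we obtain $\|H_{\ptheta, \pptheta} - H\| \lesssim m^{-1/4}$ within distance $m^{-1/4}$ of $\theta^0$. The derivation of \eqref{eq:step} does not restrict $\gamma$. Together with the gradient bounds, it shows by induction over $k \le n$, for fixed $n$, that
\begin{align*}
  \|\theta^k - \theta^0\|_* & = O(m^{-1/2}), &
  \|\kappa^k - (I - \gamma H)^k \kappa^0\|_0 & = O(m^{-1/4}).
\end{align*}
Testing with $\phi$ gives $\|\kappa^k\|_0 \ge q^k M/2 - o(1)$, where $q := \gamma \|H\| - 1 > 1$. It remains to choose $n$ large.
\end{proof}

The second example concerns the size of the target.

\begin{proposition} \label{prop:size}
  For the network \eqref{eq:shallow} and the target $f(x) = 2\sqrt{m} \, x$, we have $\|\kappa^k\|_0 \gtrsim \|\kappa^0\|_s > 0$ for all steps $k$, learning rates and initializations.
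\end{proposition}

\begin{proof}
Every $f_\theta$ has Lipschitz constant at most $\sqrt{m}$. So $f - f_\theta$ has slope at least $\sqrt{m}$, and $\|f - f_\theta\|_0 \gtrsim \sqrt{m}$. Lemma \ref{lemma:variation}, applied to $\kappa^0/\sqrt{m}$ with $h = 1$, gives $\|\kappa^0\|_s \lesssim \sqrt{m}$.
\end{proof}

If $c_a$ is independent of the target and $m$ is large, these errors stay above $c_a m^{-\frac{1}{2} \frac{1-s}{2-s} s} \|\kappa^0\|_s^2$ forever, yet they do not decay exponentially. Some condition like \eqref{eq:size} is therefore necessary.

\end{document}
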